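# Instance-Optimality and Exponential Advantage of Noise Curricula in Single-Feature Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is trained on denoising problems at many noise levels, and presenting these levels from high to low helps in practice. It has been unclear whether the order itself matters or whether a better fixed weighting would do as well. We answer this for one hidden feature in dimension $d$, learned by a nonlinear denoiser that can represent the exact score. The feature may have any bounded symmetric law whose variance differs from that of the background. One high-to-low sweep of SGD then reaches error $\delta$ from $\tilde O(d/\kappa_*)$ examples, where $\kappa_*$ is the smallest normalized denoising gain over noise levels in $[\delta,1]$. Up to logarithms, no online rule that weights examples by their projections on the current neuron does better, whatever its loss, activation or schedule. We then construct a sparse code with $O(L)$ scales on which the curriculum needs $d\cdot\mathrm{poly}(L,\log d)$ examples. Every fixed noise distribution needs $d^{\Omega(L)}$, for all loss weightings, step sizes and batch sizes. On this code, every successful schedule must visit the scales from high to low.

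## 1. Introduction

Training a diffusion model requires a choice of noise levels. The usual approach fixes a distribution over levels and a loss weight, and tunes both (Karras et al., 2022; Hang et al., 2023). A curriculum instead lowers the noise as training proceeds (Kim et al., 2024).

Anonymous (2026) studies such a curriculum on two-scale sparse coding data and argues that, combined with gradual unfreezing, it yields purer features than uniform sampling. A comparison with uniform sampling cannot separate the effect of order from the effect of weighting. Two questions remain.

- **Order versus weighting:** Can a curriculum achieve something that no fixed noise distribution achieves, however well tuned?
- **Optimality:** Could another schedule, or another loss, be much better than denoising from high to low?

We answer both in the hidden-direction model, a standard setting for feature learning in denoisers. Our contributions are as follows.

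1. **The sample complexity of curriculum training.** For every admissible prior, the same geometric sweep learns the feature from random initialization with $\tilde O(d/\kappa_*)$ examples (Theorem 1).
2. **Optimality on every instance.** A matching lower bound holds for a class of online rules that contains all noise schedules, weightings and activations (Theorem 2).
3. **An exponential separation from all fixed weightings.** On a multi-scale sparse code, static training needs $d^{\Omega(L)}$ examples, and the high-to-low order is necessary (Theorems 3 and 4). The gap carries over to the generated distribution (Theorem 5).

### 1.1. Related Works

**Noise allocation and curricula.** Ambrogioni et al. (2026) optimize a fixed noise distribution in an asymptotic, locally convex regime. Shah et al. (2023) learn a mixture of two Gaussians by training at two noise levels. For supervised parities, Abbe et al. (2023) separate a curriculum from unordered training with bounded learning rates. To our knowledge, no earlier result gives a superpolynomial separation between a noise curriculum and all fixed noise distributions.

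**Hidden directions.** Our data model is that of non-Gaussian component analysis (Diakonikolas et al., 2017). Bardone et al. (2026) analyze a denoiser of the same form at a fixed noise level, building on Ben Arous et al. (2021). Wang (2026) compares several learners on such data. These works concern the initial search for the direction. Our variance assumption makes that search easy, and we determine the cost of everything after it.

**Ideas used here.** Optimizing a sequence of less and less smoothed objectives is graduated optimization (Blake & Zisserman, 1987). Van den Broeck & Reimann (1996) derived optimal online updates for a hidden direction by statistical physics methods. Theorem 2 is a finite-dimensional lower bound in that spirit. The Fisher information of a smoothed density governs location estimation in Gupta et al. (2022). Gatmiry et al. (2024) approximate scores locally by polynomials. Shamir (2018) shows that periodicity makes gradients uninformative, a mechanism we use at every scale.

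## 2. Diffusion Model

A clean example $x_0\in\mathbb R^d$ is corrupted to $x_\tau=x_0+\tau\epsilon$, where $\epsilon\sim\mathcal N(0,I_d)$. A denoiser $g_w$ with unit weight vector $w$ has loss
$$\mathcal L_\tau(w)=\tfrac12\,\mathbb E\|g_w(x_\tau,\tau)-x_0\|^2 .$$
It defines the score estimate $(g_w(x,\tau)-x)/\tau^2$ used for generation.

## 3. Fixed Samplers and the High-to-Low Curriculum

A **sampler** is any probability law for a pair $(\tau,W)$, consisting of a noise level $\tau>0$ and a loss weight $W\ge0$. Training starts from a uniformly random unit vector. Each step draws $B$ fresh independent examples, each with its own $(\epsilon_i,\tau_i,W_i)$, and sets
$$w\leftarrow\frac{w+\Delta}{\|w+\Delta\|},\qquad \Delta=-\frac\eta B\sum_{i=1}^BW_i\,\Pi_w\nabla_w\tfrac12\|g_w(x_{\tau_i,i},\tau_i)-x_{0,i}\|^2, \tag{1}$$
where $\Pi_w=I-ww^\top$. The cost $N$ is the total number of examples.

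**Static training** uses one sampler throughout. In our lower bounds, $\eta$ and $B$ may change at every step. They may depend on the whole past and even on the hidden feature.

**The curriculum** has stages $k=-k_0,\dots,\lfloor\log_2(1/\delta)\rfloor$, for a constant $k_0$ and target error $\delta$. Stage $k$ draws $\tau$ log-uniformly from $[2^{-k},2^{1-k}]$, with $W=1$ and step size $\eta_k\ge0$. The neuron is frozen when $\eta_k=0$.

## 4. Main Theoretical Results

### 4.1. Key Theoretical Insights

**(I) Parameter error acts as noise.** A neuron with error $r$ sees the feature through Gaussian noise of size $r$. The denoising gain at level $r$ therefore limits how much an example can improve it.

**(II) Slightly more noise attains this limit.** When $\tau$ exceeds $r$ by a polylogarithmic factor, the loss is nearly quadratic in the error, for every prior.

**(III) Fixed weights cannot serve many scales.** On a multi-scale code, examples whose noise is too high or too low give large gradients with no signal. For any two distant scales, the examples useful at one disrupt learning at the other unless they are much rarer. These rarity factors multiply.

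### 4.2. Definitions and Assumptions

**Definition 1 (Data).** For a hidden unit vector $u$, let $P_u$ be the law of $x_0=zu+x^\perp$. Here $z\sim\nu$, and $x^\perp\sim\mathcal N(0,I-uu^\top)$ is independent of $z$.

**Definition 2 (Denoiser).** Let $Y=z+\tau\xi$ with $\xi\sim\mathcal N(0,1)$. Put
$$\gamma=\frac1{1+\tau^2},\qquad f_\tau(y)=\mathbb E[z\mid Y=y],\qquad\psi_\tau(y)=f_\tau(y)-\gamma y .$$
The network is one neuron with a skip connection:
$$g_w(x,\tau)=\gamma x+w\,\psi_\tau(\langle w,x\rangle).$$
Its **error** is $r=\tan\theta$, where $\theta\in[0,\pi/2]$ is the angle between $w$ and $\pm u$.

The function $g_w$ is the Bayes denoiser of $P_w$. Hence $w=u$ minimizes the loss at all noise levels simultaneously.

**Definition 3 (Denoising gain).** Set
$$\kappa(\tau)=\frac{\mathbb E\,\psi_\tau(Y)^2}{\gamma\tau^2},\qquad \kappa_*=\min_{\delta\le\tau\le1}\kappa(\tau).$$
The numerator is the squared error that the aligned neuron saves over the skip connection alone. The denominator is the Bayes error of one background coordinate.

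**Definition 4 (Projection rules).** A projection rule is update (1) with
$$\Delta=\Pi_w\sum_i(a_ix_{0,i}+b_i\epsilon_i).$$
The batch size may depend on the past. The coefficients $\mathbf a_i=(a_i,b_i)$ may be arbitrary functions of the past, of $u$, of independent randomness, and of all projections $\langle w,x_{0,i'}\rangle$ and $\langle w,\epsilon_{i'}\rangle$ in the batch.

This class contains denoising SGD with any activation, weights and schedule. It also contains spherical SGD on any time-varying loss of the form $\ell_t(\langle w,x_0\rangle)$.

**Definition 5 (Multi-scale sparse code).** For an integer $1\le L\le d^{1/10}$, put
$$n=d^{L+2},\qquad K=n^{10},\qquad \alpha_j=K^{-2(j+1)}.$$
Let $\nu_L$ be the law of $z=\sum_{j=0}^{6L}\alpha_jz_j$. The digits $z_j$ are independent. Each is set to $0$ with probability $1/2$, and is otherwise uniform on $\{-K,\dots,K\}$. For $1\le j\le 6L$, the $j$-th **noise window** is $\mathcal W_j=[\alpha_j/n,\ \alpha_{j-1}/n)$.

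### 4.3. Sample Complexity with Different Training Methods

**Condition 1.** The prior $\nu$ is symmetric, is supported in $[-z_{\max},z_{\max}]$, and has variance $1+v$ with $|v|\ge v_0>0$. It may depend on $d$. We take $0<\delta\le1/40$ and $\Lambda=\lceil100\log(d/\delta)\rceil$. Constants $c,C,k_0$ depend only on $z_{\max}$ and $v_0$, and $d$ is sufficiently large.

**Theorem 1 (High-to-low training).** *Assume Condition 1. There are step sizes $\eta_k$, depending only on $\nu$, with the following property. With $\Lambda$ steps per stage and any batch size $B\ge d\Lambda^{26}/\kappa_*$, the curriculum ends with $r\le\delta$ with probability at least $1-1/\Lambda$. In particular, $d\Lambda^{28}/\kappa_*$ examples suffice.*

**Theorem 2 (Optimality on every instance).** *Assume Condition 1 and $\Lambda^2\le cd$. If a projection rule uses at most $cd/\kappa_*$ examples, then with probability at least $0.9$ all its iterates have $r>\delta$.*

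**Remark 1.** The optimal cost is thus $\tilde\Theta(d/\kappa_*)$. A fixed finitely supported prior, such as a ternary sparse code, has $\kappa(\tau)\to1$ as $\tau\to0$ and costs $d\cdot\mathrm{polylog}(d/\delta)$. A prior with finite Fisher information has $\kappa(\tau)\asymp\tau^2$ and costs $\tilde\Theta(d/\delta^2)$. We have not optimized the logarithms.

**Remark 2.** Suppose the input consists of independent bands, each distributed as in Definition 1 and multiplied by a dyadic amplitude $\sigma_\ell$, with one neuron per band. The loss is a sum over bands, and neuron $\ell$ sees noise $\tau/\sigma_\ell$. Theorem 1 therefore applies to each neuron during one common sweep. Neuron $\ell$ stays frozen until $\tau\approx2^{k_0}\sigma_\ell$, which is the coarse-to-fine unfreezing order proposed by Anonymous (2026).

For $\nu_L$ we take $\delta=\alpha_{6L}/n^2$, so that $\Lambda=O(L^2\log d)$.

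**Theorem 3 (Exponential separation).** *Let $\nu=\nu_L$.*

*(a) The curriculum reaches $r\le\delta$ from $O(d\Lambda^{28})$ examples with probability $1-o(1)$.*

*(b) Consider SGD that switches adaptively among any $m$ fixed samplers, with arbitrary step sizes and batch sizes. If*
$$N<(cd/\Lambda^2)^{\lceil L/m\rceil},$$
*then with probability $1-o(1)$ all its iterates have $r>n\alpha_{6L}=n^3\delta$.*

**Remark 3.** Static training is the case $m=1$. For constant $L$, all scales are polynomial in $d$, and the costs are $\tilde O(d)$ against $\tilde\Omega(d^L)$. For $L=\lfloor d^{1/10}\rfloor$, they are $\mathrm{poly}(d)$ against at least $\exp(d^{1/10})$. In the latter case no curriculum with a bounded number of stages is efficient either.

**Theorem 4 (The order is necessary).** *Let $\nu=\nu_L$, and run (1) with any adaptively chosen samplers and $N\le d^L$. With probability $1-o(1)$, the following holds. If the run reaches $r\le n\alpha_{6L}$, then it contains $6L$ successive disjoint time intervals, the $j$-th of which has at least $cd/\Lambda$ examples with noise in $\mathcal W_j$.*

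**Remark 4.** The windows decrease with $j$. In particular, every low-to-high schedule fails within this budget.

Exact reverse diffusion with $g_w$, stopped at noise $\tau$, generates $P_w^\tau=P_w*\mathcal N(0,\tau^2I)$.

**Theorem 5 (Generation).** *Under Condition 1, $\mathrm{TV}(P_u^\tau,P_w^\tau)\le Cr/\tau$. For $\nu_L$ and $\tau=\alpha_{6L}/n$, with probability $1-o(1)$, this distance is $o(1)$ after the training in Theorem 3(a) and $1-o(1)$ after the training in Theorem 3(b).*

## 5. Conclusion

For a single hidden feature, lowering the noise geometrically is optimal among projection rules up to logarithms. Replacing this order by any fixed weighting can cost exponentially many examples.

**Limitations.** The activation is matched to a known prior, and each band has one feature. The lower bounds do not cover momentum, iterate averaging or data reuse, and Theorems 3 and 4 do not cover gradient clipping. They are not lower bounds for all efficient algorithms, since lattice methods can exploit discrete priors (Zadik et al., 2022). The exponential case uses exponentially small scales, although these have polynomial bit length. We use freezing but do not prove it necessary.

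## References

Abbe, E., Cornacchia, E., and Lotfi, A. Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*, 2023.

Ambrogioni, L., et al. From atoms to entropy: Optimal noise allocation for diffusion training in the convex regime. arXiv:2607.20540, 2026.

Anonymous. A theoretical analysis of curriculum training in diffusion models. Manuscript submitted to ICML, 2026.

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Bardone, L., Merger, C., and Goldt, S. A theory of learning data statistics in diffusion models, from easy to hard. arXiv:2603.12901, 2026.

Ben Arous, G., Gheissari, R., and Jagannath, A. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

Blake, A. and Zisserman, A. *Visual Reconstruction*. MIT Press, 1987.

Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

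Gatmiry, K., Kelner, J., and Lee, H. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

Gupta, S., Lee, J. C. H., Price, E., and Valiant, P. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.

Hang, T., et al. Efficient diffusion training via min-SNR weighting strategy. *ICCV*, 2023.

Karras, T., Aittala, M., Aila, T., and Laine, S. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.

Kim, J.-Y., Go, H., Kwon, S., and Kim, H.-G. Denoising task difficulty-based curriculum for training diffusion models. arXiv:2403.10348, 2024.

Shah, K., Chen, S., and Klivans, A. Learning mixtures of Gaussians using the DDPM objective. *NeurIPS*, 2023.

Shamir, O. Distribution-specific hardness of learning neural networks. *JMLR*, 2018.

Van den Broeck, C. and Reimann, P. Unsupervised learning by examples: On-line versus off-line. *Physical Review Letters*, 76, 1996.

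Wang, R. Denoising is Stein: Moment access and a resource hierarchy for learning hidden structure in diffusion models. arXiv:2611.04043, 2026.

Zadik, I., Song, M. J., Wein, A., and Bruna, J. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

## Overview of Appendix

Appendix A fixes notation and sketches the proofs, and Appendix B collects technical lemmas. Appendices C and D prove Theorems 1 and 2. Appendix E proves Theorems 3 and 4, and Appendix F proves Theorem 5.

## A. Notation and Proof Sketch

### A.1. Notation

We drop the subscript $\tau$ from $f$ and $\psi$, and write $p$ for the density of $Y$. Tweedie's formulas give $f=y+\tau^2p'/p$ and $f'=\mathrm{Var}(z\mid Y=y)/\tau^2$. Likewise, $\tau^4f''$ is the third central posterior moment. Hence
$$|\psi(y)|\le C+|y|,\qquad|\psi'|\le1+C\tau^{-2},\qquad|\psi''|\le C\tau^{-4}. \tag{2}$$

By symmetry of $\nu$, assume $\langle w,u\rangle\ge0$. Write $w=u\cos\theta+e_0\sin\theta$ with $e_0\perp u$ a unit vector. The unit tangent at $w$ pointing toward $u$ is $e=u\sin\theta-e_0\cos\theta$. For one example, put $G=\langle x_0,e_0\rangle$, $\epsilon_w=\langle\epsilon,w\rangle$, and
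$$s=\langle x_0,w\rangle=z\cos\theta+G\sin\theta,\qquad y=s+\tau\epsilon_w,$$
$$Z=\langle x_0,e\rangle=z\sin\theta-G\cos\theta,\qquad \zeta=(Z,\langle\epsilon,e\rangle).$$
The components of $x_0$ and $\epsilon$ orthogonal to $u$ and $w$ are standard Gaussian in dimension $d-2$. They are independent of each other and of these variables.

Differentiating the loss, and using $\gamma x_\tau-x_0=\gamma\tau(\epsilon-\tau x_0)$, shows that (1) is the projection rule with
$$\mathbf a=-\beta\big[(f(y)-s)\,\psi'(y)\,(1,\tau)+\gamma\tau\,\psi(y)\,(-\tau,1)\big],\qquad\beta=\eta W/B. \tag{3}$$
The two vectors in (3) are orthogonal, so
$$|\mathbf a|\ge\beta\,|f(y)-s|\,|\psi'(y)|\sqrt{1+\tau^2}. \tag{4}$$
The loss depends on $w$ only through $\theta$, and its spherical gradient is $-\mathcal L_\tau'(\theta)e$.

### A.2. Proof Sketch

The curvature of the loss equals the rate at which Fisher information decays with noise. Some noise octave above $\tau$ therefore carries a logarithmic share of the information available at $\tau$. An analyticity argument shows that this curvature persists for all $\theta\le\tau\Lambda^{-5}$. These two facts give Theorem 1.

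For the lower bounds, every update pays for its motion in $d-2$ irrelevant directions. Comparing this cost with the signal along $e$ gives Theorem 2. A finer comparison, through exponential moments of single examples, gives Theorems 3 and 4.

## B. Technical Lemmas

Define $J(\tau)=\kappa(\tau)/\tau^2$ and $H(\tau)=\mathbb E[\psi(Y)^2+\psi'(Y)^2/\gamma]$.

**Lemma 1 (Gain and curvature).**

*(a) At error $r$, $\mathbb E\big[\mathbb E[Z\mid s]^2\big]=\kappa(r)$, where $\kappa(\infty)=0$.*

*(b) $-dJ/d\log\tau=2H/\tau^2$, and $(1+\tau^2)J(\tau)$ is nonincreasing.*

*(c) $c\tau^2\le\kappa(\tau)\le C$ for $\tau\le1$.*

*Proof.* (a) Take $\tau=r$. Then $s/\cos\theta=z+rG$ is a copy of $Y$, and $\gamma\tau^2=\sin^2\theta$. Also $Z\sin\theta=z-\gamma Y$, so $\mathbb E[Z\mid s]=\psi(Y)/\sin\theta$.

(b) The variable $\bar Y=\sqrt\gamma\,Y$ is the Ornstein–Uhlenbeck evolution of $z$ at time $T=\frac12\log(1+\tau^2)$. Let $\rho$ be the derivative of its log-density relative to $\mathcal N(0,1)$. Tweedie's formula gives $\psi(y)=\tau^2\sqrt\gamma\,\rho(\sqrt\gamma y)$. Thus
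$$J=\mathbb E\rho(\bar Y)^2,\qquad H=\tau^4\gamma\,\mathbb E[\rho^2+\rho'^2].$$
The Bakry–Émery identity states that $\frac d{dT}\mathbb E\rho^2=-2\mathbb E[\rho^2+\rho'^2]$ (Bakry et al., 2014, Section 5.7). Both claims follow, since $dT/d\log\tau=\gamma\tau^2$ and $e^{2T}=1+\tau^2$.

(c) Integration by parts gives $\mathbb E[\bar Y\rho(\bar Y)]=\gamma v$. Hence $J(\tau)\ge J(1)\ge c$ by Cauchy–Schwarz. For the upper bound, $\mathbb E\psi^2\le\mathbb E(z-\gamma Y)^2\le C\tau^2$. ∎

**Lemma 2 (Relative smoothness).** *Let $\tau\in[\delta,1]$, $\varrho=\tau/(100\sqrt\Lambda)$ and $I_y=[y-\varrho,y+\varrho]$. Put*
$$\Psi(y)=\sup_{I_y}\big(|\psi|+|\psi'|+\tau|\psi''|\big).$$
*There is a set $\mathcal G$ with $\Pr(Y\notin\mathcal G)\le e^{-\Lambda}$ such that*
$$\mathbb E[\Psi(Y)^2;\,Y\in\mathcal G]\le C\Lambda^7(H+e^{-\Lambda}).$$
*For $y\in\mathcal G$, also $|y|\le C\sqrt\Lambda$ and $\sup_{I_y}|\psi|\le C\tau\sqrt\Lambda$.*

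*Proof.* Let $\mathcal G=\{y:\mathbb E[e^{\xi^2/4}\mid Y=y]\le e^{\Lambda+1}\}$. Markov's inequality bounds the probability of its complement, and boundedness of $z$ gives the bound on $|y|$.

Fix $y\in\mathcal G$ and put $\chi(h)=\mathbb E[e^{-h\xi}\mid Y=y]$. Then
$$p(y+\tau h)=p(y)e^{-h^2/2}\chi(h),\qquad f(y+\tau h)=y+\tau\chi'(h)/\chi(h).$$
For complex $|h|\le1/(10\sqrt\Lambda)$ we have $|h\xi|\le\xi^2/(40\Lambda)+0.1$. Jensen's inequality gives $|\chi(h)-1|\le e^{0.21}-1<1/4$. It follows that $p\ge p(y)/2$ on $I_y$. By Cauchy's estimate, it also follows that $\psi$ is holomorphic and bounded by $C\tau\sqrt\Lambda$ on the disc of radius $5\varrho$ around $y$.

Let $P$ be the Taylor polynomial of $\psi$ at $y$ of degree $\Lambda$. On the disc of radius $2\varrho$, the error is at most $C\sqrt\Lambda(2/5)^\Lambda$. So $|\psi-P|$, $|\psi'-P'|$ and $\tau|\psi''-P''|$ are at most $e^{-\Lambda/2}$ on $I_y$.

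Every polynomial $q$ of degree at most $\Lambda$ satisfies the Nikolskii and Markov inequalities
$$\sup_{I_y}q^2\le(\Lambda+1)^2\operatorname{avg}_{I_y}q^2,\qquad\sup_{I_y}|q'|\le\Lambda^2\varrho^{-1}\sup_{I_y}|q| .$$
Apply the first to $P$ and $P'$, and the second to $P'$. This gives
$$\Psi(y)^2\le C\Lambda^7\big(\operatorname{avg}_{I_y}(\psi^2+\psi'^2)+e^{-\Lambda}\big).$$
Multiply by $p(y)$, use $p(y)\le2p$ on $I_y$, and integrate over $\mathcal G$. ∎

For a step of a projection rule, put
$$A=\sum_i\langle\mathbf a_i,\zeta_i\rangle,\qquad V=\sum_i|\mathbf a_i|^2 .$$
The update $\Delta$ has component $A$ along $e$. Its remaining part has squared norm $Q$, which is conditionally distributed as $V\chi^2_{d-2}$.

Set $M=3\sqrt\Lambda$. Let $\mathcal E$ be the event that the initial error is at least $1$, that all examples have $|\zeta|\le M$, and that all steps have $Q\ge dV/2$. If $N\le e^{\Lambda/2}$ and $\Lambda^2\le cd$, Gaussian tail bounds give $\Pr(\mathcal E)=1-o(1)$. Steps with $V=0$ do nothing, and we ignore them.

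**Lemma 3 (One step).** *Let $\varphi(r)=\frac12\log(1+r^2)$. On $\mathcal E$, every step from $(\theta,r)$ to $(\theta',r')$ satisfies*
$$\frac1{\sin^2\theta'}\le\frac1{\sin^2\theta}\Big(1+\frac{2A^2}{dV}\Big). \tag{5}$$
*If $r,r'\le1/10$, it also satisfies*
$$\varphi(r)-\varphi(r')\le rA-dV/8. \tag{6}$$

*Proof.* The new vector lies in $\mathrm{span}(w,\Delta)$. The squared distance from $u$ to this plane is $\sin^2\theta\cdot Q/(A^2+Q)$, which gives (5).

A step turns $w$ by $\arctan\|\Delta\|<\pi/2$. If $r,r'\le1/10$, both endpoints are therefore near the same one of $\pm u$, and $Q\le\|\Delta\|^2\le1$. Since $\varphi(r)=-\log\cos\theta$,
$$\varphi(r)-\varphi(r')=\log(1+rA)-\tfrac12\log(1+A^2+Q)\le rA-Q/4. \qquad∎$$

We will use that $0.49r^2\le\varphi(r)\le r^2/2$ for $r\le1/10$.

## C. High-to-Low Training: Proof of Theorem 1

### C.1. The Loss Landscape

**Lemma 4 (High noise).** *For $\tau\ge1$, uniformly in $\theta$,*
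$$\mathcal L_\tau'(\theta)=\tau^{-2}\big(2v^2+O(1/\tau)\big)\sin\theta\cos\theta .$$

*Proof.* Up to a constant, $\mathcal L_\tau=\mathbb E\,\ell(s)$, where
$$\ell(s)=\tfrac12\mathbb E_{\epsilon_w}\big[(f(y)-s)^2-(\gamma y-s)^2\big].$$
Its second derivative is $\ell''=\mathbb E_{\epsilon_w}[f'^2-2f'+(f-s)f'']+2\gamma-\gamma^2$.

The posterior of $z$ is $\nu$ tilted by $\exp(zy/\tau^2-z^2/2\tau^2)$. So $\tau^2f'(y)=1+v+O((1+|y|)/\tau^2)$, and
$$\tau^2\ell''(s)=-2v+O((1+|s|)/\tau).$$
Stein's lemma gives $\mathcal L_\tau'=-\sin\theta\,\mathbb E[z\ell'(s)]+\sin\theta\cos\theta\,\mathbb E\ell''(s)$. Since $\mathbb Ez=0$,
$$\mathbb E[z\ell'(s)]=\cos\theta\;\mathbb E\Big[z^2\int_0^1\ell''(tz\cos\theta+G\sin\theta)\,dt\Big].$$
Substitute the estimate for $\ell''$ and $\mathbb Ez^2=1+v$. ∎

**Lemma 5 (Noise above the error).** *Let $\tau\in[\delta,1]$ and $\theta\le\tau\Lambda^{-5}$. Let $\nabla$ be the spherical gradient of the loss on one example. Then*
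$$|\mathcal L_\tau'(\theta)-\theta H|\le\theta\,(H/4+e^{-\Lambda/4}),\qquad\mathbb E\|\nabla\|^2\le Cd\tau^2\Lambda^9(H+e^{-\Lambda/4}).$$

*Proof.* Let $w_\vartheta=u\cos\vartheta+e_0\sin\vartheta$ and $D_\vartheta=w_\vartheta\psi(\langle w_\vartheta,x_\tau\rangle)$. We have $\langle w_\vartheta,x_\tau\rangle=Y\cos\vartheta+Y'\sin\vartheta$, with $Y'\sim\mathcal N(0,1/\gamma)$ independent of $Y$. Since $g_u$ is the Bayes denoiser,
$$\mathcal L_\tau(\theta)=\mathrm{const}+\tfrac12\|D_\theta-D_0\|_{L^2}^2 .$$
Direct differentiation gives $\|\dot D_0\|_{L^2}^2=H$.

The event $\{Y\in\mathcal G,\ |Y'|\le2\sqrt\Lambda\}$ fails with probability at most $3e^{-\Lambda}$. On it, $\langle w_\vartheta,x_\tau\rangle\in I_Y$ for all $\vartheta\le\theta$, and $\|\ddot D_\vartheta\|\le C\Lambda\Psi(Y)/\tau$. Off it, use (2) and Cauchy–Schwarz. Lemma 2 then gives
$$\|\ddot D_\vartheta\|_{L^2}\le C\Lambda^{9/2}(\sqrt H+e^{-\Lambda/5})/\tau .$$
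Therefore $\|\dot D_\vartheta-\dot D_0\|_{L^2}\le(\sqrt H+e^{-\Lambda/5})/20$. The first claim follows from $\mathcal L_\tau'(\theta)=\int_0^\theta\langle\dot D_\vartheta,\dot D_\theta\rangle_{L^2}\,d\vartheta$.

For the second claim, note that $f(y)-s=\psi(y)+\gamma\tau(\epsilon_w-\tau s)$. Outside an event of probability $Ce^{-\Lambda}$, we thus have $|f(y)-s|\le C\tau\sqrt\Lambda$ and $\|x_0\|+\|\epsilon\|\le C\sqrt{d\Lambda}$. Formula (3) gives $\|\nabla\|\le C\tau\Lambda\sqrt d\,\Psi(Y)$ there. Apply Lemma 2, and handle the exceptional event by (2) as before. ∎

### C.2. Convergence

**A contraction step.** Suppose $\Delta=a\sin\theta\cos\theta\,e+\Xi$, where $a\in[1/4,1]$, $\|\Xi\|\le0.01$ and $|\langle\Xi,u\rangle|\le0.01\cos\theta$. The component of $w+\Delta$ along $u$ is at least $0.99\cos\theta\,(1+a\sin^2\theta)$. Its orthogonal part has norm at most $\sin\theta\,(1-a\cos^2\theta)+\|\Xi\|$. Using $1/\cos\theta\le1+r$, we get
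$$r'\le0.9\,r+2\|\Xi\|. \tag{7}$$
Below, $\Xi$ is the deviation of the update from its mean. Put $\sigma=\sqrt{\kappa_*}\,\Lambda^{-6}$, so that $d/B\le\sigma^2\Lambda^{-14}$. The run has at most $\Lambda^2/2$ steps.

**The first stage.** Take $\eta_{-k_0}=1/(4v^2\,\mathbb E\tau^{-2})$. By Lemma 4, a large enough constant $k_0$ makes $a\in[1/4,1]$.

With probability at least $1-1/(2\Lambda)$, the initial error is at most $2\Lambda\sqrt d$. At these noise levels, (2) and (3) give $\mathbb E\|\nabla\|^2\le Cd$ and $\mathbb E\langle\nabla,u\rangle^2\le C$. By Chebyshev's inequality, each step has $\|\Xi\|\le\sigma$ and $|\langle\Xi,u\rangle|\le\sigma/\sqrt d$, except with probability $C\Lambda^{-14}$.

So (7) applies inductively. Since $\sigma\ge c\delta\Lambda^{-6}$, the stage ends with $r\le40\sigma$. Freeze the neuron for $-k_0<k\le0$.

**The later stages.** For $k\ge1$, let $H_k$ be the mean of $H(\tau)$ in stage $k$. Define
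$$q_k=4^kH_k,\qquad q_k^*=\max(1,q_1,\dots,q_k),\qquad q_0^*=1.$$
Set $\eta_k=1/(2H_k)$ if $q_k>q_{k-1}^*$, and $\eta_k=0$ otherwise. Integrating Lemma 1(b) over the octaves gives
$$4^k\kappa_*\le J(2^{-k})\le J(1)+2\sum_{i=1}^kq_i\le C\Lambda q_k^* . \tag{8}$$

We claim that stage $k\ge0$ ends with
$$r\le40\sigma/\sqrt{q_k^*}\le2^{-k-1}\Lambda^{-5}. \tag{9}$$
The second inequality follows from (8). The first holds for $k=0$ and is preserved by frozen stages.

In an active stage, $H_k\ge4^{-k}\ge\delta^2\ge4e^{-\Lambda/4}$. While $r\le2^{-k}\Lambda^{-5}$, Lemma 5 therefore gives
$$a\in[1/4,1],\qquad\mathbb E\|\Xi\|^2\le Cd\Lambda^9/(Bq_k).$$
So each step has $\|\Xi\|\le\sigma/\sqrt{q_k}$, except with probability $C\Lambda^{-5}$. By (7) and the induction hypothesis, $r$ stays below $40\sigma/\sqrt{q_{k-1}^*}\le2^{-k}\Lambda^{-5}$ throughout the stage. At its end,
$$r\le0.9^\Lambda\cdot40\sigma+20\sigma/\sqrt{q_k}\le40\sigma/\sqrt{q_k},$$
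because (2) gives $q_k\le C\delta^{-6}$. This proves (9).

In the last stage $2^{-k-1}<\delta$. The total failure probability is at most $1/(2\Lambda)+C\Lambda^{-3}\le1/\Lambda$. ∎

## D. Projection Rules: Proof of Theorem 2

By Lemma 1(c), some $\tau\in[\delta,1/40]$ has $\kappa(\tau)\le C\kappa_*$. Also $N\le Cd/\delta^2\le e^{\Lambda/2}$. Let $T$ be the first time that $r\le\tau$.

**Total signal.** For each example put $\mu=\mathbb E[Z\mathbf 1_{|Z|\le M}\mid s]$. Let $\mathcal I$ be the sum of $\mu^2/\sin^2\theta$ over all examples used before time $T$.

Lemma 1(a) gives $\mathbb E\mu^2\le2\kappa(r)+e^{-\Lambda}$. For $r>\tau$, Lemma 1(b) gives
$$\kappa(r)/\sin^2\theta=(1+r^2)J(r)\le2\kappa(\tau)/\tau^2 .$$
Hence $\mathbb E\,\mathcal I\le CN\kappa(\tau)/\tau^2$. If the constant in the theorem is small enough, then with probability at least $0.95$,
$$\mathcal I\le d/(1000\tau^2). \tag{10}$$

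**Fluctuations.** Replace each $Z_i$ in $A$ by $Z_i\mathbf 1_{|Z_i|\le M}$. This changes nothing on $\mathcal E$. Put $\bar A=\sum_ia_i\mu_i$, so that $\bar A^2\le V\sum_i\mu_i^2$. Condition on the past and on everything the coefficients may depend on. Hoeffding's lemma gives
$$\mathbb E\,e^{h(A-\bar A)}\le e^{h^2M^2V/2}\quad\text{for all real }h.$$
Two consequences hold with probability $1-o(1)$.

First, $(A-\bar A)^2\le2\Lambda M^2V$ at every step.

Second, take $h_0=d/(128\tau^2M^2)$. From any starting time, the product of $\exp(h_0[r(A-\bar A)-dV/16])$ over steps with $r\le4\tau$ is a supermartingale. Apply Ville's inequality and a union bound over starting times. On every interval of such steps,
$$\sum\big[r(A-\bar A)-dV/16\big]\le\Lambda/h_0\le\tau^2 . \tag{11}$$

**The crossing is impossible.** Assume these events, (10) and $\mathcal E$. Suppose $T$ is reached, and let $S<T$ be the last time with $r>4\tau$. By (5),
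$$\frac1{\sin^2\theta_{S+1}}\le\Big(1+\frac{72\Lambda^2}d\Big)\Big(1+\frac1{16\tau^2}\Big)+\frac{4\mathcal I}d\le1+\frac1{9\tau^2}.$$
So $r_{S+1}\ge3\tau$. Summing (6) over steps $S+1,\dots,T-1$ gives
$$\sum(rA-dV/8)\ge3\tau^2 .$$
On the other hand, maximizing over $V$ shows that $r\bar A-dV/16\le4r^2\sum_i\mu_i^2/d$. These terms total at most $4(4\tau)^4\mathcal I/d\le1.1\tau^2$. Adding (11) bounds the same sum by $2.1\tau^2$, a contradiction. ∎

## E. Fixed Samplers: Proofs of Theorems 3 and 4

The prior $\nu_L$ is symmetric and supported in $[-2/K,2/K]$. So Condition 1 holds with absolute constants.

A **level-$j$ cluster** is the set of values of $z$ with given digits $z_0,\dots,z_j$. It lies within $2\alpha_j/K$ of its center $\sum_{i\le j}\alpha_iz_i\in\alpha_j\mathbb Z$, and has mass at least $(5K)^{-6L-1}$. Distinct level-$j$ clusters have distinct centers, and their conditional laws are translates of each other.

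### E.1. The Gain Is Bounded Below

Let $I(\tau)=\int p'^2/p$. We claim that
$$\tau^2I(\tau)\ge150^{-2}\qquad\text{for }\tau\le1/100. \tag{12}$$
Suppose $\alpha_j/100<\tau\le\alpha_{j-1}/100$ with $0\le j\le6L$, where $\alpha_{-1}=1$. When $z_j=0$, $z$ lies within $\tau$ of the lattice $\alpha_{j-1}\mathbb Z$. If instead $\tau\le\alpha_{6L}/100$, use the lattice $\alpha_{6L}\mathbb Z$, which contains $z$.

In both cases $Y$ lies in the $2\tau$-neighborhood of the lattice with probability at least $1/3$. The translates of this neighborhood by $0,5\tau,\dots,25\tau$ are disjoint, so one has probability at most $1/6$. Thus $1/6\le25\tau\int|p'|\le25\tau\sqrt I$, which proves (12).

Since $\psi=\tau^2p'/p+\gamma\tau^2y$, we get $\kappa(\tau)\ge c$ for $\tau\le1/300$. Lemma 1(c) covers the remaining range. Hence $\kappa_*\ge c$, and Theorem 1 gives Theorem 3(a).

### E.2. Crossing One Scale

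From now on $N\le d^L\le e^{\Lambda/2}$. Fix $1\le j\le6L$ and numbers $n\alpha_j\le r\le R\le n^3\alpha_j$. For an example used at error $r$, put $\mathbf c=\mathbf a/R$ and
$$F(\mathbf c,\zeta)=\exp\Big(10\Lambda\Big[\frac rR\langle\mathbf c,\zeta\rangle-\frac d8|\mathbf c|^2\Big]\Big),\qquad\Phi=F(\mathbf c,\zeta)\,\mathbf 1_{|\zeta|\le M}.$$

**Lemma 6 (Crossing).** *Suppose $\mathcal E$ holds and the error first falls to at most $n\alpha_j$ at time $T_j$. Then there are $S_j<T_j$ and $R=2^{-i}n^3\alpha_j$, with $0\le i\le\log_2n$, such that:*

- *$r_t\in[n\alpha_j,R]$ for $S_j\le t<T_j$;*
- *the product of $\Phi$ over all examples of these steps is at least $e^\Lambda$.*

*Proof.* On $\mathcal E$ we have $A^2\le VNM^2$. By (5), one step divides $\sin\theta$ by at most $\sqrt{1+N}$. So the last entry into $\{r\le n^3\alpha_j\}$ up to time $T_j$ lands at an error of at least $n^2\alpha_j$.

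Let $S_j$ maximize the error from that entry until $T_j$, and choose $R$ with $R/2<r_{S_j}\le R$. Then $\varphi(r_{S_j})-\varphi(r_{T_j})\ge R^2/10$. Sum (6) and exponentiate. ∎

### E.3. The Contribution of One Example

Put $\omega=180\Lambda^2/d$, which is $o(1)$ because $L\le d^{1/10}$. We use three properties of $\Phi$.

- **(P1)** $\Phi\le e^\omega$. This follows by maximizing over $|\mathbf c|$.
- **(P2)** $\Phi\le1/e$ when $|\mathbf c|\ge1$. By (P1), if $|\mathbf c|\ge1$ with probability bounded below, then $\mathbb E\Phi\le1-c$.
- **(P3)** Suppose that, outside an event of probability $O(1/n)$, the pair $(\mathbf c,\zeta)$ is within $O(1/n)$ of a pair $(\mathbf c',\zeta')$ in which $\zeta'$ is standard Gaussian and independent of $\mathbf c'$. Then $\mathbb E\Phi\le1+O(d/n)$.

To see (P3), note that $\mathbb EF(\mathbf c',\zeta')\le1$ because $10\Lambda\le d/4$. For $|\zeta|\le2M$ we have $F\le2\exp(-10\Lambda d|\mathbf c|^2/16)$. So $F$ is Lipschitz there with constant $C(\Lambda M+\sqrt{\Lambda d})\le d$.

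By (P1), changing the law of an example by $O(1/n)$ in total variation changes $\mathbb E\Phi$ by $O(1/n)$.

**Lemma 7 (Useful and disruptive examples).** *There is an absolute constant $c_1\in(0,1)$ such that, for all fixed $\tau>0$ and $\beta\ge0$ in (3):*

*(a) $\mathbb E\Phi\le1+Cd/n\le1+1/N$, unless $\tau\in\mathcal W_j$ and $\beta\ge K^{-4}$.*

*(b) $\mathbb E\Phi\le1-c_1$ if $\tau<\alpha_j/n$ and $\beta\ge K$.*

*(c) $\mathbb E\Phi\le1-c_1$ if $\tau\in\mathcal W_k$ for some $1\le k<j$, and $\beta\ge\alpha_j/\alpha_{k+1}$.*

*Proof.* **Case 1: $\tau<\alpha_j/n$.** Outside an event of probability $O(1/n)$, the following hold:

- $|y-z|\le n^4\alpha_j$;
- $|z_j|\le K-2n^4$;
- $y$ is more than $\alpha_j$ from the center of the level-$(j-1)$ cluster of $z$.

The last holds because, given $z$, the variable $y$ is Gaussian with standard deviation at least $n\alpha_j/2$.

On this event, the two neighbors of $y$ in $\alpha_j\mathbb Z$ are centers of level-$j$ clusters of equal mass. All other clusters together have posterior mass at most
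$$\varpi=(5K)^{6L+1}\exp(-\alpha_j^2/4\tau^2).$$
For any $y$, let $f^\sharp(y)$ be the posterior mean under two equally weighted level-$j$ clusters placed at its two lattice neighbors. Then $f^\sharp(y)-y$ has period $\alpha_j$. On the event above,
$$|f-f^\sharp|\le C\varpi,\qquad|f'-(f^\sharp)'|\le C\varpi/\tau^2 .$$
Since $\alpha_j/\tau\ge n$, we have $\varpi/\tau^2\le e^{-n}$.

Put $h=\alpha_j/\sin\theta\le2/n$, and write $G=h(\iota+U)$ with $\iota\in\mathbb Z$ and $U\in[0,1)$. Average the density of $G$ over each cell of length $h$. This costs $O(1/n)$ in total variation, and makes $U$ uniform and independent of $\iota$. Now $y\bmod\alpha_j$ is a function of $(z,U,\epsilon_w)$, and it is uniform given $(z,\epsilon_w)$.

*Suppose $\beta\le K$.* In (3), write
$$f-s=(f-y)+\tau\epsilon_w,\qquad\psi=(f-y)+\gamma\tau^2y,\qquad \psi'=f'-\gamma .$$
Define $\mathbf c'$ by replacing $f$ with $f^\sharp$ and dropping the term $\gamma\tau^2y$. Then $\mathbf c'$ depends only on $(z,U,\epsilon_w)$. On the event above,
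$$|\mathbf c-\mathbf c'|\le CK(\varpi/\tau^2+\tau^3)/R\le1/n .$$
Draw $G'$ from the standard Gaussian conditioned on cell $\iota$. It is standard Gaussian and independent of $\mathbf c'$. Also $|Z+G'|\le h+r+r^2|G|$. So (P3) applies with $\zeta'=(-G',\langle\epsilon,e\rangle)$, and gives (a).

*Suppose $\beta\ge K$.* On the interval $y\bmod\alpha_j\in[\alpha_j/8,\alpha_j/4]$, the nondecreasing function $f^\sharp$ stays within $3\alpha_j/K$ of the left lattice point. So $(f^\sharp)'\le1/4$ there, except on a set of length at most $24\alpha_j/K$.

Requiring also $|\epsilon_w|\le1$, we find that with probability bounded below,
$$|f(y)-s|\ge\alpha_j/9\quad\text{and}\quad|\psi'(y)|\ge1/2 .$$
Then (4) gives $|\mathbf c|\ge K/(18n^3)\ge1$. Property (P2) gives (b), and hence (a).

**Case 2: $\tau\in\mathcal W_j$ and $\beta<K^{-4}$.** Outside an event of probability $O(1/n)$, we have $|s-z|\le n^4\alpha_j$, and $y$ is within $\alpha_{j-1}/4$ of the center of the level-$(j-1)$ cluster of $z$. The posterior mass outside that cluster is then at most $(5K)^{6L+1}e^{-n^2/5}$. The cluster has radius at most $2K\alpha_j$, so
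$$|f(y)-s|\le5K\alpha_j,\qquad f'(y)\le5K^2n^2,\qquad\tau|\psi(y)|\le\alpha_{j-1}^2\le\alpha_j .$$
Thus $|\mathbf c|\le C\beta K^3n^2\alpha_j/R\le1/n$, and $\Phi\le1+d/n$. This gives (a).

**Case 3: $\tau\ge\alpha_{j-1}/n$.** Let $i\le j$ be any positive index with $\tau\ge\alpha_{i-1}/n$, and put $z_{<i}=\sum_{l<i}\alpha_lz_l$. Change the joint law of $(z,G,y)$ by setting
$$y=z_{<i}\cos\theta+\tau\epsilon_w,$$
and continue to define $\mathbf a$ from $(s,y)$ by (3). This costs $O(K\alpha_i/\tau)=O(1/n)$ in total variation.

Now $(y,z_{<i})$ is independent of $G$ and of the remaining digits. With probability $1/2$, the digit $z_i$ is drawn uniformly from $2K+1$ values. At most a fraction $0.26$ of those values put $s$ within $K\alpha_i/4$ of $f(y)$. Therefore
$$\Pr\big(|f(y)-s|\ge K\alpha_i/4\ \big|\ y,z_{<i}\big)\ge1/3. \tag{13}$$

For (a), take $i=j$ and condition on $(y,z_{<j})$. Let $b=\beta|\psi'(y)|\sqrt{1+\tau^2}$.

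- If $bK\alpha_j\ge4R$, then (4), (13) and (P2) bound the conditional mean of $\Phi$ by $1$.
- Otherwise, define $\mathbf c'$ by replacing $s$ with $z\cos\theta$ in (3). Then $|\mathbf c-\mathbf c'|\le br|G|/R\le4n^3|G|/K$. The vector $\mathbf c'$ is independent of $\zeta'=(-G,\langle\epsilon,e\rangle)$, so (P3) applies.

For (c), take $i=k+1$. The law of $y$ is within $O(1/n)$ of that of $Y$ in total variation. By Tweedie's formula and (12),
$$\mathbb E\psi'(Y)=1-\gamma-\tau^2I(\tau)\le-c .$$
Since $\psi'\ge-1$, the event $\psi'(y)\le-c/2$ has probability bounded below. Combine it with (4) and (13). With probability bounded below,
$$|\mathbf c|\ge c\beta K\alpha_{k+1}/(8R)\ge cK/(8n^3)\ge1 .$$
Property (P2) finishes the proof. ∎

### E.4. One Sampler Cannot Serve Many Scales

Fix a sampler, and write $\bar\eta=\eta/B$, so that $\beta=\bar\eta W$. Define two events for $(\tau,W)$:

- $\mathcal U_j(\bar\eta)$: $\tau\in\mathcal W_j$ and $\bar\eta W\ge K^{-4}$;
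- $\mathcal D_j(\bar\eta)$: the hypothesis of Lemma 7(b) or 7(c) holds.

Lemma 7 and (P1) give
$$\mathbb E\Phi\le1+1/N+2\omega\Pr(\mathcal U_j(\bar\eta))-c_1\Pr(\mathcal D_j(\bar\eta)). \tag{14}$$
Say that the sampler **serves** scale $j$ if some $\bar\eta_j>0$ satisfies
$$2\omega\Pr(\mathcal U_j(\bar\eta_j))\ge c_1\Pr(\mathcal D_j(\bar\eta_j))+1/N. \tag{15}$$

**Lemma 8.** *If a sampler serves $\ell\ge1$ of the scales $6,12,\dots,6L$, then $N\ge\varepsilon^{-\ell}$, where $\varepsilon=2\omega/c_1$.*

*Proof.* For each served scale put $\pi_j=\Pr(\mathcal U_j(\bar\eta_j))$. By (15),
$$\pi_j\ge1/(\varepsilon N),\qquad\Pr(\mathcal D_j(\bar\eta_j))\le\varepsilon\pi_j .$$
Take two served scales $k<j$.

If $\bar\eta_k\ge K^5\bar\eta_j$, then on $\mathcal U_j(\bar\eta_j)$ we have $\tau<\alpha_k/n$ and $\bar\eta_kW\ge K$. So $\mathcal U_j(\bar\eta_j)\subseteq\mathcal D_k(\bar\eta_k)$, and $\pi_j\le\varepsilon\pi_k$.

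Otherwise, on $\mathcal U_k(\bar\eta_k)$ we have $\bar\eta_jW\ge K^{-9}\ge\alpha_j/\alpha_{k+1}$, because $j-k\ge6$. So $\mathcal U_k(\bar\eta_k)\subseteq\mathcal D_j(\bar\eta_j)$, and $\pi_k\le\varepsilon\pi_j$.

Thus any two of these $\ell$ positive probabilities differ by a factor of at least $1/\varepsilon>1$. The smallest is at most $\varepsilon^{\ell-1}$ and at least $1/(\varepsilon N)$. ∎

**Proof of Theorem 3(b).** Suppose $N<\varepsilon^{-\lceil L/m\rceil}$, and note that $1/\varepsilon=c_1d/(360\Lambda^2)$. By Lemma 8, each sampler serves fewer than $L/m$ of the $L$ scales $6,12,\dots,6L$. So some such scale $j$ is served by none.

Fix a starting time and a value of $R$. By (14), every example used at an error in $[n\alpha_j,R]$ has $\mathbb E\Phi\le1+2/N$, whichever sampler, step size and batch size are chosen. Examples in a batch are independent given the past. The running product of $\Phi/(1+2/N)$ over these examples is therefore a supermartingale.

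By Ville's inequality, the product of $\Phi$ ever reaches $e^\Lambda$ with probability at most $e^{2-\Lambda}$. Take a union bound over at most $N$ starting times and $\Lambda$ values of $R$. By Lemma 6, with probability $1-o(1)$ the error never falls to $n\alpha_j$, which is at least $n\alpha_{6L}$. ∎

**Proof of Theorem 4.** For every sampler, Lemma 7(a) and (P1) give
$$\mathbb E\big[\Phi\,e^{-\omega\mathbf 1\{\tau\in\mathcal W_j\}}\big]\le1+1/N .$$
Apply the same supermartingale argument, with a further union bound over $j$. With probability $1-o(1)$, none of the corresponding products exceeds $e^{3\Lambda/4}$.

By Lemma 6, each interval $[S_j,T_j)$ then contains at least $\Lambda/(4\omega)=d/(720\Lambda)$ examples with noise in $\mathcal W_j$. Finally, $r_{S_{j+1}}\le n^3\alpha_{j+1}<n\alpha_j$, so $S_{j+1}\ge T_j$. The intervals are therefore disjoint and in order. ∎

## F. Generation: Proof of Theorem 5

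Let $O$ be the rotation in $\mathrm{span}(u,w)$ that takes $u$ to $w$. It maps $P_u$ to $P_w$. Joint convexity of relative entropy gives
$$\mathrm{KL}(P_u^\tau\,\|\,P_w^\tau)\le\frac{\mathbb E\|x_0-Ox_0\|^2}{2\tau^2}\le\frac{(z_{\max}^2+1)\,\theta^2}{2\tau^2}.$$
Pinsker's inequality gives the first claim. For $r\le\alpha_{6L}/n^2$ and $\tau=\alpha_{6L}/n$, the distance is $O(1/n)$.

Now suppose $r>n\alpha_{6L}$. Consider the event that $\langle u,x\rangle$ lies within $\alpha_{6L}/\sqrt n$ of $\alpha_{6L}\mathbb Z$. Under $P_u^\tau$ it has probability $1-o(1)$. Under $P_w^\tau$, the projection $\langle u,x\rangle$ is a mixture of Gaussians with standard deviation at least $\sin\theta\ge n\alpha_{6L}/2$. Modulo $\alpha_{6L}$, it is within $O(1/n)$ of uniform in total variation, so the event has probability $o(1)$. Theorem 3 completes the proof. ∎
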